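# Listwise Divergence Losses: A Complexity Dichotomy and a Near-Linear Algorithm for Cross Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of comparing two Plackett-Luce distributions over all permutations of $n$ objects. Their Kullback-Leibler (KL) divergence is the cross entropy loss of ListNet. Xia et al. (2008) list its cost as $O(n!\cdot n)$, and in practice it is truncated or sampled. We show that the full loss and its gradient can be computed deterministically to error $\epsilon$ in $O(n\log n\cdot\log^4(nR/\epsilon))$ operations, where $R$ bounds the range of the scores. We then show that this tractability is exceptional. In a class of $f$-divergences that contains the usual smooth ones, combinations of the two KL divergences can be computed to high precision in polynomial time, and every other member is #P-hard. The hard cases include the Hellinger, $\chi^2$ and Jensen-Shannon divergences.

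## 1. Introduction

In the listwise approach to learning to rank, the loss compares a predicted list with a ground truth list as a whole. ListNet (Cao et al., 2007) turns each into a distribution over permutations and takes the KL divergence between them.

Xia et al. (2008) assessed this cross entropy loss alongside the likelihood and cosine losses. It is the only one of the three to which they assign exponential cost, and their experiments use its top-1 version. But $n!\cdot n$ is only the cost of evaluating the definition term by term. We ask what the loss really costs, and whether some other divergence would have been cheaper.

First, we show that the cross entropy loss is almost as cheap asymptotically as the likelihood loss. Our method, ListQuad, computes it in time nearly linear in the list length and polylogarithmic in both the inverse error and the score range.

Second, we prove a dichotomy for *regular* $f$-divergences, defined in Section 4. Unless #P problems can be solved in polynomial time, the only ones computable to high precision in polynomial time are combinations of KL and reverse KL.

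Third, we show that an error tolerance is necessary: the exact symbolic value of the cross entropy loss is #P-hard to obtain.

Section 2 reviews earlier work and Section 3 defines the losses. Section 4 states the theorems and proves the hardness results. Section 5 gives the algorithm, and Section 6 concludes.

## 2. Related Work

Earlier methods for the cross entropy loss are of two kinds. *Truncation* keeps the top $k$ positions (Cao et al., 2007), which changes the loss and leaves $n!/(n-k)!$ terms. *Sampling* draws top-$k$ lists (Luo et al., 2015) or full permutations (Jagerman et al., 2017). The latter gives an unbiased estimate of the full cross entropy, at a cost proportional to $\epsilon^{-2}$. A routine recursion over subsets gives the full loss in $O(n2^n)$ operations. We know of no earlier algorithm that is polynomial in $n$ and $\log(1/\epsilon)$. For a different family, the generalized Mallows models, Meilă (2025) gives tractable formulas.

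The closest algorithmic work is that of Kool et al. (2020) and Ma et al. (2021). They use the Gumbel representation (Yellott, 1977) to write the probability that one set of objects precedes another as a one-dimensional integral. We borrow that idea. Our quantity is the expected logarithm of a random sum, which needs a second integration variable. This second integral is a form of the classical integral representation of the logarithm (see Merhav & Sason, 2020).

The closest hardness result is that of Bhattacharyya et al. (2023), who show that total variation distance is #P-complete for product distributions. The Hellinger and $\chi^2$ divergences are easy for product distributions, so our reduction needs a different source of hardness. It uses two standard tools: polynomial interpolation, and an encoding of matchings by numbers in the style of Garey and Johnson (1979).

## 3. Listwise Divergence Losses

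Let $n\ge2$. Let $\psi\in\mathbb R^n$ hold the ground truth scores produced by a mapping function, and let $g\in\mathbb R^n$ hold the predicted scores. Both are arbitrary inputs. The corresponding *weights* are $a_i=e^{\psi_i}$ and $b_i=e^{g_i}$, and we write $a(S)=\sum_{i\in S}a_i$. The Plackett-Luce distribution is

$$P_a(\pi)=\prod_{k=1}^n\frac{a_{\pi(k)}}{a_{\pi(k)}+\dots+a_{\pi(n)}} .$$

A convex function $f$ with $f(1)=0$ defines the loss

$$D_f(a,b)=\sum_\pi P_b(\pi)\,f\!\left(\frac{P_a(\pi)}{P_b(\pi)}\right).$$

The choice $f(t)=t\log t$ gives the cross entropy loss, equation (11) of Xia et al. (2008):

$$\mathrm{KL}(a,b)=C(\psi,g)-C(\psi,\psi),\qquad C(\psi,g)=-\sum_\pi P_a(\pi)\log P_b(\pi).\tag{1}$$

We also use the sums

$$Z_\alpha(a,b)=\sum_\pi P_a(\pi)^\alpha P_b(\pi)^{1-\alpha}.$$

## 4. Theoretical Analysis

### 4.1. Efficiency of a Loss Function

**Definition 1.** *A real function of positive rational weights $a,b$ is* efficient *if it can be computed to additive error $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. It is* #P-hard *if an oracle for such approximations allows every #P problem to be solved in polynomial time.*

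**Definition 2.** *The function $f$ is* regular *if the following conditions hold.*

1. *It is real analytic on $(0,\infty)$, and $|f'(t)|\le c\,(t^c+t^{-c})$ for some constant $c$.*
2. *For small $t$, $f(t)=U(t^{1/v})+V(t^{1/v})\log t$, where $v$ is a positive integer and $U,V$ are meromorphic at $0$.*

**Theorem 3.** *Let $f$ be regular.*

*(a) If $f(t)=\lambda t\log t-\mu\log t+\nu(t-1)$, then $D_f(a,b)=\lambda\,\mathrm{KL}(a,b)+\mu\,\mathrm{KL}(b,a)$. This is efficient whenever the constants $\lambda,\mu$ are computable in polynomial time.*

*(b) If $f$ is not of this form, then $D_f$ is #P-hard.*

**Theorem 4.** *Let $R\ge1$ bound all differences $|\psi_i-\psi_j|$ and $|g_i-g_j|$, and let $0<\epsilon<1$. A deterministic algorithm computes the loss (1) and all $2n$ of its partial derivatives in the scores, each to error $\epsilon$, in*

$$O\big(n\log n\cdot\log^4(nR/\epsilon)\big)$$

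*real operations (arithmetic, comparison, floor, exp and log).*

Theorems 3(a) and 4 are proved in Section 5.

### 4.2. Hardness

We reduce from counting the perfect matchings of a bipartite graph, which is #P-complete (Valiant, 1979). The reduction passes from $D_f$ to $Z_\alpha$, then to a sum of products of prefix sums, and finally to the leading coefficient of a pole.

Below, "poly" denotes a polynomial in the size of the current instance. In error bounds, it does not depend on the auxiliary parameters $M$ and $\eta$. To *compute* a real number means to approximate it as in Definition 1.

**Lemma 5.** *Let $f$ be as in Theorem 3(b). There is a rational $\alpha\notin\{0,1\}$ such that an oracle for $D_f$ computes $Z_\alpha$.*

*Proof.* Put $r=P_a/P_b$ and $\Phi(c)=\sum_\pi P_b(\pi)f(c\,r(\pi))$. For rational $c\in(0,1)$, let $q=1/(2-c)$. Add two objects with $a$-weights $Mcq,\ 2M(1-q)$ and $b$-weights $Mq,\ M(1-q)$. Each pair sums to $M$.

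In the enlarged instance, the likelihood ratio of any permutation is a product of $2(n+2)$ factors of the form $(a(S)/b(S))^{\pm1}$. Each $a(S)/b(S)$ lies between the extreme values of $a_i/b_i$, which do not depend on $M$. The likelihood ratio therefore lies in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$, and on this range $|f|,|f'|\le2^{\mathrm{poly}}$.

The new objects take the first two positions except with probability $O(2^{\mathrm{poly}}/M)$. Suppose that they do, and that the rest of the list is $\pi$. Up to factors $1+O(2^{\mathrm{poly}}/M)$, the two probabilities of the list are $cqP_a(\pi)$ and $qP_b(\pi)$ for one order of the new objects. For the other order they are $2(1-q)P_a(\pi)$ and $(1-q)P_b(\pi)$. The enlarged loss is thus

$$q\Phi(c)+(1-q)\Phi(2)+O(2^{\mathrm{poly}}/M).$$

Taking $M$ with polynomially many bits and dividing by $q$, we compute $\Phi(c)+(1-c)\Phi(2)$.

Near $0$, write $f(t)=\sum_\gamma(u_\gamma+w_\gamma\log t)t^\gamma$, where $\gamma$ runs over multiples of $1/v$ that are bounded below. If only $\gamma=0,1$ occurred, analyticity and $f(1)=0$ would give the form in Theorem 3(a). So let $\alpha$ be the least other exponent that occurs.

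Let $(Tf)(t)=f(t/2)$. Set $\mathcal A=(T-1)^2(T-\frac12)^2$, with an extra factor $T-2^{-\alpha}$ if $w_\alpha\neq0$. On the span of $t^\gamma$ and $t^\gamma\log t$, the operator $T$ is a Jordan block with eigenvalue $2^{-\gamma}$. Hence

$$\mathcal Af(t)=\kappa t^\alpha\big(1+O(t^{1/(2v)})\big)\quad(t\to0)$$

for a constant $\kappa\ne0$. Acting on functions of $c$, the operator $\mathcal A$ annihilates $1-c$. We can therefore compute

$$c^{-\alpha}\mathcal A\Phi(c)=\kappa Z_\alpha(a,b)\Big(1+O\big((c\max_\pi r(\pi))^{1/(2v)}\big)\Big).$$

A small $c$ with polynomially many bits gives $\kappa Z_\alpha$ to the required accuracy. The instance $a=b$ gives $\kappa$. ∎

Since $Z_\alpha(a,b)=Z_{1-\alpha}(b,a)$, we assume from now on that $\alpha<1$ and $\alpha\ne0$. For $x\in\mathbb R^N$ with $\|x\|_1<1$, define

$$F(x)=\sum_{\sigma}\prod_{k=1}^N(1+X_k)^{-\alpha},\qquad X_k=x_{\sigma(1)}+\dots+x_{\sigma(k)},$$

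where $\sigma$ runs over permutations of $\{1,\dots,N\}$. Write $F(sx)=\sum_{j\ge0}F_j(x)s^j$. Each $F_j$ is a homogeneous polynomial of degree $j$.

**Lemma 6.** *With an oracle for $Z_\alpha$, the rational number $F_j(x)$ can be found exactly for any $x\in\mathbb Z^N$, in time polynomial in $j$ and the bit length of $x$.*

*Proof.* First let $x$ be positive and rational, with $\|x\|_1\le\frac12$. Give objects $1,\dots,N$ the weights $(a_i,b_i)=(x_i,1)$, and give an object $0$ the weights $(1,\eta)$. Put $\beta=1-\alpha>0$, and let $S_k$ be the set of the last $k$ objects of $\pi$. Then

$$P_a(\pi)^\alpha P_b(\pi)^\beta=\Big(\prod_ix_i\Big)^\alpha\eta^\beta\prod_{k=1}^{N+1}a(S_k)^{-\alpha}b(S_k)^{-\beta}.$$

If object $0$ is last, the factor $\eta^\beta$ cancels. Otherwise $b(S_k)\ge1$ and $\min_i x_i\le a(S_k)\le2$ for all $k$. Summing over $\pi$ gives

$$Z_\alpha=\Big(\prod_ix_i\Big)^\alpha\prod_{k=1}^N(k+\eta)^{-\beta}\cdot F(x)+O(2^{\mathrm{poly}}\eta^\beta).$$

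Taking $\eta$ small, we compute $F(x)$.

Next let $x$ be a positive integer vector, and let $v$ be a denominator of $\alpha$. By the binomial series, $F_j(x)$ is an integer multiple of $1/(v^jj!)$. Cauchy's estimate on the circle $|s|=1/(2\|x\|_1)$ gives

$$|F_j(x)|\le N!\,2^{|\alpha|N}(2\|x\|_1)^j.$$

So for a suitable $s=2^{-\mathrm{poly}}$, the number $s^{-j}\big(F(sx)-\sum_{i<j}F_i(x)s^i\big)$ lies within $1/(4v^jj!)$ of $F_j(x)$. Rounding recovers $F_0(x),F_1(x),\dots$ in turn.

For a general integer vector $x$, the function $t\mapsto F_j(x+t\mathbf 1)$ is a polynomial of degree at most $j$. Interpolate it from $j+1$ integers $t>\|x\|_\infty$. ∎

Now fix a bipartite graph $G$ with $J$ edges and no isolated vertex, with vertices numbered $1,\dots,m$ on each side. Let $\mathrm{pm}(G)$ be its number of perfect matchings. For an integer $H>12m^2$, form a vector $x\in\mathbb Z^{3J}$ with the following entries:

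- for each left vertex $u$, one *marked* entry $H+2u+1$ and $\deg u-1$ entries $H+2u$;
- for each right vertex $w$, one *marked* entry $2H+2mw-1$ and $\deg w-1$ entries $2H+2mw$;
- for each edge $uw$, the entry $-3H-2u-2mw$.

**Lemma 7.** *No set of one or two entries of $x$ has sum zero. The partitions of the index set into zero-sum triples do not depend on $H$, and their number is*

$$K=\mathrm{pm}(G)\prod_{\text{vertices }z}(\deg z-1)!.$$

*Proof.* Every entry is within $4m^2$ of $H$, $2H$ or $-3H$. A nonempty zero-sum set of at most three entries must therefore contain one entry of each kind.

Suppose these belong to $u'$, $w'$ and the edge $uw$, and let $e,e'\in\{0,1\}$ indicate whether the first two are marked. The condition is

$$2(u'-u)+2m(w'-w)+e-e'=0.$$

Parity gives $e=e'$. Then $|u'-u|<m$ gives $w'=w$ and $u'=u$.

Thus a partition assigns to each edge one entry from each endpoint, with both marked or both unmarked. The edges receiving marked entries form a perfect matching. Given the matching, the unmarked entries at each vertex can be assigned to its other edges arbitrarily. ∎

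Put $\varphi(z)=1/((1+z)^\alpha-1)$. For nonzero $z_1,z_2,z_3$ with sum zero, define

$$\omega(z_1,z_2,z_3)=\sum_{i\ne j}\varphi(z_i)\varphi(-z_j),$$

where the sum is over ordered pairs. Summing over the $K$ partitions of Lemma 7, define the Laurent series

$$\Omega(s)=\sum_{\text{partitions}}\ \prod_{\text{triples }\{i,j,k\}}\omega(sx_i,sx_j,sx_k).$$

**Lemma 8.** *With an oracle for $Z_\alpha$, the coefficients of $\Omega$ up to $s^{2J}$ can be found exactly in time polynomial in $J$ and $H$.*

*Proof.* Append $\ell$ zeros to $x$. A permutation of the longer vector consists of an order $\sigma$ of the original entries, one of $\ell!$ orders of the zeros, and the number of zeros in each gap. Each zero repeats the preceding prefix sum. Summing a geometric series for each gap gives, in $\mathbb Q[[s,t]]$,

$$\mathcal G(s,t):=\sum_{\ell\ge0}F(sx,0^\ell)\frac{t^\ell}{\ell!}=\frac1{1-t}\sum_\sigma\prod_{k=1}^{3J}\frac1{(1+sX_k)^\alpha-t}.$$

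Each zero prefix sum contributes a factor $1/(1-t)$. By Lemma 7, at most $J$ of $X_1,\dots,X_{3J}$ vanish. Exactly $J$ vanish if and only if $\sigma$ lists $J$ zero-sum triples one after another.

Put $B=\|x\|_1$ and

$$\Lambda(s,t)=\prod_{X\in\mathbb Z,\ 0<|X|\le B}\big((1+sX)^\alpha-t\big)^{3J}.$$

Then $\Pi=(1-t)^{J+1}\Lambda\,\mathcal G$ is a polynomial in $t$ of degree at most $6JB+J$, with coefficients in $\mathbb Q[[s]]$. Apply Lemma 6 for $\ell\le6JB+J$ and multiply truncated series. This finds $\Pi$ modulo $s^{6JB+2J+1}$ in polynomial time.

At $t=1$, only the orders with $J$ zero prefix sums survive. Each partition has $J!$ orders of its triples. A triple that starts with $x_i$ and ends with $x_j$ has nonzero prefix sums $x_i$ and $-x_j$. Hence

$$\Pi(s,1)=J!\,\Lambda(s,1)\,\Omega(s).$$

Since $\alpha\ne0$, the series $\Lambda(s,1)$ has order exactly $6JB$. Division gives the required coefficients. ∎

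**Lemma 9.** *Let $z_1,z_2,z_3$ be nonzero with sum zero, and put $p=z_1^2+z_2^2+z_3^2$. Then*

$$\omega(sz)=\frac{(\alpha-1)(2\alpha-1)}{\alpha^2}+O(s^2).$$

*For $\alpha=\frac12$, we have $\omega(sz)=-\frac14ps^2+O(s^4)$.*

*Proof.* Write $\alpha\varphi(z)=z^{-1}+c_0+c_1z+c_2z^2+c_3z^3+\cdots$, with even part $\mathrm e$ and odd part $\mathrm o$. The mixed terms cancel, so

$$\alpha^2\omega=\sum_{i\ne j}\big(\mathrm e(z_i)\mathrm e(z_j)-\mathrm o(z_i)\mathrm o(z_j)\big).$$

The relation $z_1+z_2+z_3=0$ gives

$$\sum_{i\ne j}\frac1{z_iz_j}=0,\qquad\sum_{i\ne j}\frac{z_i}{z_j}=-3,\qquad\sum_{i\ne j}z_iz_j=-p,\qquad\sum_{i\ne j}\frac{z_i^3}{z_j}=-\frac52p.$$

The last identity uses $\sum_i z_i^3=3z_1z_2z_3$. Consequently

$$\alpha^2\omega(sz)=6(c_0^2+c_1)+(4c_0c_2+c_1^2+5c_3)\,ps^2+O(s^4).$$

The binomial series gives $c_0=(1-\alpha)/2$ and $c_1=(\alpha^2-1)/12$, which proves the first claim.

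For $\alpha=\frac12$, we have $\alpha\varphi(z)=(1+\sqrt{1+z})/(2z)$. Thus $(c_0,c_1,c_2,c_3)=(\frac14,-\frac1{16},\frac1{32},-\frac5{256})$, and $4c_0c_2+c_1^2+5c_3=-\frac1{16}$. ∎

*Proof of Theorem 3(b).* By Lemma 5 and the symmetry of $Z_\alpha$, we have an oracle for $Z_\alpha$ with $\alpha<1$ rational and nonzero.

If $\alpha\ne\frac12$, take $H=12m^2+1$. By Lemmas 8 and 9 we can find

$$\Omega(0)=K\left(\frac{(\alpha-1)(2\alpha-1)}{\alpha^2}\right)^J,$$

and hence $K$.

If $\alpha=\frac12$, the coefficient of $s^{2J}$ in $\Omega$ is

$$\left(-\tfrac14\right)^J\sum_{\text{partitions}}\ \prod_{\text{triples}}(x_i^2+x_j^2+x_k^2).$$

This is a polynomial in $H$ of degree at most $2J$. Each triple contributes $14H^2$ to leading order, so the coefficient of $H^{2J}$ is $(-\frac72)^JK$. Interpolation from $2J+1$ consecutive values of $H$ gives $K$.

In both cases Lemma 7 yields $\mathrm{pm}(G)$. ∎

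### 4.3. Case Studies

#### 4.3.1. Hellinger, $\chi^2$, Jensen-Shannon and Rényi Losses

The first three losses have the generators

$$(\sqrt t-1)^2,\qquad (t-1)^2,\qquad \tfrac12t\log t-\tfrac12(1+t)\log\tfrac{1+t}2.$$

All are regular, so Theorem 3(b) applies. The exponents selected in Lemma 5 are $\frac12$, $2$ and $2$.

The Rényi divergence is $(\alpha-1)^{-1}\log Z_\alpha$. Since $Z_\alpha\le2^{\mathrm{poly}}$, an oracle for it computes $Z_\alpha$. It is therefore #P-hard for every rational $\alpha\notin\{0,1\}$, although its limit at $\alpha=1$ is the cross entropy loss.

#### 4.3.2. Exact Cross Entropy Loss

For rational weights, $\mathrm{KL}(a,b)$ has a unique expression as a rational linear combination of logarithms of primes.

**Proposition 10.** *Finding the coefficient of $\log2$ in this expression is #P-hard.*

*Proof.* For $a=(1,\dots,1)$,

$$\mathrm{KL}(a,b)=\sum_{S\ne\emptyset}\binom n{|S|}^{-1}\log b(S)-\sum_i\log b_i-\log n!.$$

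Take one object for each edge $uw$ of $G$, with $b$-weight $(J+1)^u+(J+1)^{m+w}$. No carries occur in base $J+1$, so the edge sets of weight $\tau=\sum_{k=1}^{2m}(J+1)^k$ are exactly the perfect matchings.

Choose $2^d$ larger than $\tau$ plus the total edge weight. Add one more object, with weight $2^d-\tau$ in a first instance and $2^{d+1}-\tau$ in a second. A set containing this object has weights $2^d+\delta$ and $2^{d+1}+\delta$ in the two instances, where $|\delta|<2^d$. These have the same 2-adic valuation unless $\delta=0$, when the valuations differ by one. The two coefficients of $\log2$ therefore differ by $\mathrm{pm}(G)/\binom{J+1}{m+1}$. ∎

*Table 1. Cost of listwise divergence losses on full permutations.*

| Loss | Cost at high precision |
|---|---|
| Cross entropy (KL), reverse KL, and their sum | $O(n\log n\cdot\log^4(nR/\epsilon))$ |
| Hellinger, $\chi^2$, Jensen-Shannon | #P-hard |
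| Rényi of rational order other than $0,1$ | #P-hard |

## 5. ListQuad

ListQuad writes $C(\psi,g)$ as a double integral, applies the trapezoidal rule, and evaluates the resulting sum sparsely.

### 5.1. An Integral Formula

Let $\Gamma(z)=\exp(-e^{-z})$ be the Gumbel distribution function. For real $x,y$, put

$$d_i(x)=\Gamma'(x-\psi_i),\qquad p_i(x)=\Gamma(x-\psi_i),\qquad q_i(y)=1-\Gamma(y-g_i),$$

$$W(x,y)=\sum_id_i\,(1-q_i)\Big[1-\prod_{j\ne i}(1-p_jq_j)\Big].\tag{2}$$

**Lemma 11.** $C(\psi,g)=\iint_{\mathbb R^2}W(x,y)\,dx\,dy$.

*Proof.* Let $A_i$ and $B_i$ be $2n$ independent Gumbel variables with locations $\psi_i$ and $g_i$. Sorting the $A_i$ in decreasing order gives a permutation with law $P_a$ (Yellott, 1977). With $S_i=\{j:A_j\le A_i\}$, we therefore have

$$C=\sum_i\mathbb E[\log b(S_i)-g_i].$$

For fixed $S$, the variable $\max_{j\in S}B_j$ is Gumbel with location $\log b(S)$. Hence

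$$C=\sum_i\mathbb E\Big[\max_{j\in S_i}B_j-B_i\Big].$$

The quantity in brackets is the length of the set of $y$ for which $B_i\le y$ and some $j\ne i$ has $A_j\le A_i$ and $B_j>y$. Given $A_i=x$, this event has probability $(1-q_i)[1-\prod_{j\ne i}(1-p_jq_j)]$. Tonelli's theorem completes the proof. ∎

### 5.2. Quadrature

Fix $L\ge2$, and set $\theta=1/(2\log n)$, $h=\theta/L$ and $h'=1/L$. For real $z$,

$$\Gamma(z)\le e^z,\qquad1-\Gamma(z)\le e^{-z},\qquad\Gamma'(z)\le e^{-|z|}.\tag{3}$$

In particular, $h\sum_{x\in h\mathbb Z}d_i(x)=O(1)$.

Let $E(y)=\sum_{i\ne j}(1-q_i)q_j$. Each of its terms is at most $\min(1,e^{y-g_i},e^{g_j-y})$, so

$$\int E(y)\,dy=O(n^2R),\qquad h'\sum_{y\in h'\mathbb Z}E(y)=O(n^2R).\tag{4}$$

We use the following result (Trefethen & Weideman, 2014, Theorem 5.1). *Let $w$ be analytic in the strip $|\mathrm{Im}\,z|<\rho$ and tend to zero uniformly at infinity there. Suppose that $\int|w(x+\mathrm i\eta)|\,dx\le M$ for all $|\eta|<\rho$. Then, for every $h>0$,*

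$$\Big|h\sum_{x\in h\mathbb Z}w(x)-\int_{\mathbb R} w\Big|\le \frac{2M}{e^{2\pi\rho/h}-1}.$$

**Lemma 12.** $\displaystyle hh'\sum_{x\in h\mathbb Z}\sum_{y\in h'\mathbb Z}W(x,y)=C+O(n^2Re^{-L})$.

*Proof.* Fix a real $y$ and replace $x$ by $x+\mathrm i\eta$, with $|\eta|<\theta<1$. Put $u=e^{\psi_j-x}$. Then $p_j$ has argument $u\sin\eta$ and modulus at most $e^{-u/2}$.

If $u\theta\le1$, the argument is smaller than $\pi/3$ in absolute value, so $|1-p_j|\le1$. Otherwise $|p_j|\le e^{-1/(2\theta)}=1/n$. In both cases

$$|1-p_jq_j|\le(1-q_j)+q_j|1-p_j|\le1+1/n.$$

By telescoping, the bracket in (2) has modulus at most $e\sum_{j\ne i}q_j$. Also $\int|d_i(x+\mathrm i\eta)|\,dx=1/\cos\eta\le2$, and $d_i$ decays uniformly in the strip. The cited theorem thus applies with $\rho=\theta$ and $M=2eE(y)$. By (4), discretizing $x$ introduces a total error $O(n^2Re^{-L})$.

Now fix $x\in h\mathbb Z$ and replace $y$ by $y+\mathrm i\eta$, with $|\eta|<1$. Then

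$$|1-q_j|\le\min(1,2e^{y-g_j}),\qquad |q_j|\le\min(2,e^{g_j-y}).$$

Each factor $1-p_jq_j=(1-p_j)+p_j(1-q_j)$ has modulus at most one, so the bracket has modulus at most $\sum_{j\ne i}|q_j|$. The cited theorem applies with $\rho=1$ and $M=O(nR)\sum_id_i(x)$. Summing over $x$ with weight $h$ gives a further error $O(n^2Re^{-L})$. ∎

### 5.3. Sparse Evaluation

The grid is still too large to traverse. We simplify $W$ in two steps.

*Step 1.* At $x\in h\mathbb Z$, define the window $I_x=\{i:|x-\psi_i|\le L\}$. Set $d_j=0$ outside the window. Set $p_j=0$ if $\psi_j>x+L$, and $p_j=1$ if $\psi_j<x-L$.

The objects with $p_j=0$ disappear from (2). The factors of those with $p_j=1$ multiply to $\Gamma(y-g_*)$, where

$$g_*=\log\sum_{j:\,\psi_j<x-L}e^{g_j}.$$

If there are any such objects, merge them into one virtual object with score $g_*$, $p_*=1$ and $d_*=0$. Let $I_x^+$ be the window together with this object.

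*Step 2.* For $j\in I_x^+$, round $q_j$ to $1$ when $y<g_j-L$ and to $0$ when $y>g_j+L$. For all other $y$, call $j$ *active*.

Let $\widetilde W$ be the result, and let $\widetilde C=hh'\sum_x\sum_y\widetilde W(x,y)$.

**Lemma 13.** $\widetilde C=C+O(n^2Re^{-L})$. *If $L\ge\log n$, then $\widetilde C$ can be evaluated in $O(nL^4\log n)$ operations.*

*Proof.* Term $i$ of (2) is at most $d_i(1-q_i)\sum_{j\ne i}q_j$. By (3), the discarded values of $d_i$ have weighted sum $O(e^{-L})$. Rounding the $p_j$ changes bracket $i$ by at most $e^{-L}\sum_{j\ne i}q_j$. By (4), Step 1 therefore introduces error $O(n^2Re^{-L})$.

In Step 2, the changes in any one $q_j$ have weighted sum $O(e^{-L})$ over $y$. Term $i$ changes by at most $d_i$ times the sum of the changes in the $q_j$. Step 2 thus introduces error $O(n^2e^{-L})$. Together with Lemma 12, this proves the error bound.

For the cost, sort the objects by $\psi$ once. All windows can then be listed directly, and all values $g_*$ come from prefix sums. Put $w_j=d_j(1-q_j)$, using the rounded values, and let $\zeta$ be an indeterminate. Then

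$$\widetilde W=\sum_{j\in I_x^+}w_j-[\zeta^1]\prod_{j\in I_x^+}(1-p_jq_j+\zeta w_j),\tag{5}$$

where $[\zeta^1]$ extracts the coefficient of $\zeta$.

Fix $x$ with $I_x\ne\emptyset$, and sort $I_x^+$ by increasing $g_j$. At any $y$, the objects with $q_j$ rounded to $0$ form a prefix, and those with $q_j$ rounded to $1$ form a suffix. Tabulate the sums in (5), and the products modulo $\zeta^2$, for all such prefixes and suffixes. Evaluating (5) then costs $O(1)$ plus $O(1)$ per active object.

Each object is active at $O(L/h')=O(L^2)$ grid points. The grid points with no active object form at most $|I_x^+|+1$ runs. On each run $\widetilde W$ is constant, and on the two unbounded runs it is zero. The cost for this $x$ is therefore $O(|I_x|(L^2+\log n))$. Finally,

$$\sum_x|I_x|=O(nL/h)=O(nL^2\log n).\qquad∎$$

> **Algorithm 1** ListQuad
>
> **Input:** scores $\psi,g$ and tolerance $\epsilon$
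>
> 1. Set $L=c\log(nR/\epsilon)$, for a sufficiently large absolute constant $c$.
> 2. Sort the objects by $\psi$ and tabulate the values $g_*$.
> 3. For each $x\in h\mathbb Z$ with $I_x\ne\emptyset$, sort $I_x^+$ by $g$ and build the prefix and suffix tables. Sum (5) over $y\in h'\mathbb Z$, handling each constant run in one step.
> 4. Multiply the total by $hh'$ to obtain $\widetilde C$.
> 5. Differentiate the computation in reverse mode, holding all discrete choices fixed.
>
> **Output:** $\widetilde C$ and $\nabla\widetilde C$

*Proof of Theorem 4.* Lemma 13 handles the value of $C$. With the windows, orders and rounding decisions fixed, $\widetilde C$ is a smooth function given by a straight-line program. Reverse-mode differentiation evaluates its gradient with constant-factor overhead (Griewank & Walther, 2008). It remains to compare this gradient with $\nabla C$.

Move one score by at most $1$. Each $g_*$ also moves by at most $1$, so the fixed decisions remain valid with threshold $L-1$. The proof of Lemma 13 then gives $|\widetilde C-C|\le\delta=O(n^2Re^{-L})$ throughout this interval.

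We next bound second derivatives in that score. Each of the at most $n$ terms of $\widetilde W$, in the form (2), depends on the score through at most one quantity $d_j$, $p_j$ or $q_j$. The dependence is affine, with coefficient at most $1$ in absolute value. The first three derivatives of $\Gamma$ and the first two of $g_*$ are bounded. The grid points with a nonempty window, outside the unbounded runs, have total weight $O(nL(R+L))$. Thus $|\widetilde C''|=O(n^2L(R+L))$.

In (1), we have $|\log P_b|=O(n(R+\log n))$. The first two derivatives of $\log P_a$ and $\log P_b$ in any one score are bounded by $n$. Thus $|C''|=O(n^3(R+\log n))$.

Taylor's formula with step $\sqrt\delta\le1$ now gives

$$|\widetilde C'-C'|=O\big(n^3L(R+L)\sqrt\delta\big).$$

This is at most $\epsilon/3$ when $c$ is large enough. Applying the algorithm to $(\psi,g)$ and to $(\psi,\psi)$, and using (1), completes the proof. ∎

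*Proof of Theorem 3(a).* The formula for $D_f$ follows from the definition. For rational weights, $R$ is polynomial in the input length, so $\widetilde C$ has polynomially many nonzero terms. Each is built as in (2) from $O(n)$ numbers in $[0,1]$, which are Lipschitz elementary functions of the scores. Arithmetic with polynomially many bits therefore suffices. ∎

The same algorithm gives the entropy $C(\psi,\psi)$ of a Plackett-Luce model.

It also handles tied relevance grades, for which Xia et al. (2008) train on one randomly selected perfect permutation. Number the grades by integers in $\{1,\dots,n\}$, and let $\psi_i$ be $\lambda$ times the grade of object $i$. A permutation drawn from $P_a$ is imperfect with probability at most $n^2e^{-\lambda}$, and all perfect permutations are equally likely. Taking $\lambda=O(\log(nR/\epsilon))$ therefore gives the likelihood loss averaged over *all* perfect permutations, and its gradient in $g$, within the bounds of Theorem 4.

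## 6. Conclusion

The full cross entropy loss of ListNet and its gradient can be evaluated to high precision in nearly linear time. Among regular divergences between Plackett-Luce models, everything other than a combination of the two KL divergences is #P-hard at high precision.

These results have limits. We ran no experiments and did not optimize the logarithmic factors, so sampling may remain preferable when a rough gradient is enough. The hardness proof uses polynomially many digits and treats the ground truth scores as part of the input. It does not rule out algorithms polynomial in $1/\epsilon$.

Three questions remain. (1) Can the top-$k$ cross entropy be computed in nearly linear time, uniformly in $k$? (2) Does the hardness persist when all scores lie in a fixed interval? (3) Which of the hard divergences can be approximated to small relative error in polynomial time?
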